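# Equivalent Convex Optimization Problems for Strongly Monotone Variational Inequalities and the Cost of Evaluating Them

Claude

*Autonomous unpublished manuscript*

**Abstract** Fukushima showed that a variational inequality with a smooth mapping is equivalent to a differentiable, but in general nonconvex, optimization problem. We ask whether the latter problem can be made convex while its objective function remains exactly computable at a bounded cost. Let the feasible set be any closed convex subset of $R^n$, and let the mapping be strongly monotone and Lipschitz continuous, with known constants whose ratio is $\kappa$. The mapping need not be differentiable. We construct a strongly convex function with Lipschitz gradient whose unconstrained minimizer is the solution. At every point, its value and gradient are obtained exactly from $O(\kappa n\log 2n)$ projections and values of the mapping. If one parameter is drawn at random, $O(\kappa\log 2n)$ suffice with probability at least $1-n^{-2}$. For $\kappa\ge16$ and $n$ polynomially large in $\kappa$, the latter order is optimal among convex merit functions that are comparable with the squared distance to the solution and are computed from values of the mapping. A variant that needs no constants applies, at a finite cost, to every continuous monotone problem with a unique solution.

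## 1 Introduction

Let $S$ be a nonempty closed convex subset of $R^n$ and let $F:S\to R^n$. We study the variational inequality problem of finding $x^*$ such that

$$x^*\in S,\qquad \langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in S. \tag{1.1}$$

It includes systems of equations ($S=R^n$) and complementarity problems ($S=R^n_+$). If $F$ is the gradient of a convex function, then (1.1) is a convex optimization problem. An asymmetric mapping has no such potential, and one looks instead for a *merit function*, whose minimizers are the solutions of (1.1).

Fukushima [3] introduced the regularized gap function

$$f_G(x)=\max_{y\in S}\Big\{\langle F(x),x-y\rangle-\tfrac12\langle y-x,G(y-x)\rangle\Big\},$$

where $G$ is symmetric and positive definite. It is computed from one value of $F$ and one projection. He proved that it is nonnegative on $S$ and vanishes there exactly at the solutions, and that it is continuously differentiable when $F$ is. He also proved that its stationary points on $S$ are solutions when the Jacobian of $F$ is positive definite. The D-gap function [12, 21] later removed the constraint. Error bounds and descent methods have been extended to nonsmooth mappings and to some nonmonotone ones [6, 7, 22]; see [11] for a survey. These functions are convex in special cases, notably for certain affine mappings. In general they are nonconvex, and they are nondifferentiable when $F$ is.

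Convex merit functions come from the dual gap function

$$g(x)=\sup_{y\in S}\langle F(y),x-y\rangle \tag{1.2}$$

and its regularizations [9, 10]. The work closest to ours is that of Yamashita and Fukushima [20], who used Moreau–Yosida regularization to obtain unconstrained formulations that are both convex and differentiable, even for nonsmooth $F$. All of these functions involve a global maximization that is generally nonconcave. As we note in Section 2, no finite number of values of $F$ need determine $g(x)$, even when $F$ is strongly monotone.

To our knowledge, no merit function for the nonlinear strongly monotone problem has been shown to be both convex and exactly computable at a bounded cost. The requirement on the cost is what gives the question its content. The function $\frac12\|x-x^*\|^2$ is convex but presupposes the solution. Approximating $x^*$ from a fixed starting point takes more and more work as $x$ approaches $x^*$. Approximating it by a fixed number of iterations started at $x$ bounds the work, but may destroy both convexity and differentiability.

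We prove the following results.

1. Suppose that $F$ is strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L$, both known, and put $\kappa=L/\mu$. For every $\varepsilon\in(0,1)$, problem (1.1) is equivalent to the unconstrained minimization of a function that is strongly convex with modulus $1-\varepsilon$ and has a $(1+\varepsilon)$-Lipschitz gradient. Its value and gradient cost $O(\kappa n\log(2n/\varepsilon))$ values of $F$ and projections. With a random parameter they cost $O(\kappa\log(2n/\varepsilon))$, with probability at least $1-n^{-2}$ at each point (Theorems 3.1 and 3.2). Strong monotonicity may be weakened to condition (2.1) below.

2. If $F$ is continuous and monotone and (1.1) has a unique solution, such a function can be evaluated at a finite cost without knowing any constants. The cost is bounded on bounded sets if $F$ is continuously differentiable with positive definite Jacobian, as in [3] (Theorem 3.3).

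3. Let $S=R^n$ and $\kappa\ge16$, and let $n$ be polynomially large in $\kappa$ and $\Gamma$. Every convex merit function that is within a factor $\Gamma$ of $\|x-x^*\|^2$, and is computed from values of $F$, needs order $\kappa\log n$ of them. This holds even for infinitely differentiable mappings, and even if the budget may be exceeded with probability $1/n$ (Theorem 5.1).

The first two results replace the absence of spurious stationary points in [3] by strong convexity, and they dispense with the differentiability of $F$. The new function is more expensive than $f_G$. The third result shows that this is unavoidable and that the cost must grow with the dimension.

The construction rests on the fact that $n+1$ suitably rounded iterations forget their starting point exactly. Several ingredients are borrowed. The use of $n+1$ shifted grids is familiar in computational geometry [1], and a related count appears in the theory of replicable algorithms [2]. Random rounding has been used to make outputs reproducible [4, 15]. Composing maps until they coalesce is the idea behind coupling from the past [13], and our gluing of scales follows Whitney [19].

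Section 2 fixes the model of computation. Section 3 constructs the convex problem, and Section 4 treats a descent method for it. Section 5 proves the lower bound. Section 6 discusses special cases and limitations.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\mathrm{Proj}$ for the projection onto $S$.

For $0<\mu\le L$, let $\mathcal Q(\mu,L)$ be the class of mappings $F$ that are $L$-Lipschitz on $S$ and for which some $x^*\in S$ satisfies

$$\langle F(y),y-x^*\rangle\ge\mu\|y-x^*\|^2\quad\text{for all }y\in S. \tag{2.1}$$

Letting $y$ tend to $x^*$ along segments shows that $x^*$ solves (1.1). Any solution $y$ satisfies $\langle F(y),y-x^*\rangle\le0$, so the solution is unique. A continuous strongly monotone problem has a solution. Hence the class contains every $L$-Lipschitz mapping that is strongly monotone with modulus $\mu$. It also contains nonmonotone mappings.

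A *rule* for a class of mappings is a procedure that receives a point $x$, asks for finitely many values of $F$ and of $\mathrm{Proj}$, and returns a number $f(x)$. Each question may depend on the earlier answers. The procedure is the same for all $F$ in the class, and it stores nothing between different points $x$. A *randomized rule* also receives a random parameter $\omega$, drawn once and used for all $x$. Thus each pair $(F,\omega)$ determines a function $f$. Real arithmetic is exact and is not counted, and all choices and outputs are Borel functions of the available data. The rules of Section 3 return $\nabla f(x)$ as well.

No rule computes (1.2) on $\mathcal Q(\mu,L)$ when $S=R^n$ and $\mu<1<L$. To see this, run the rule with $F(y)=y$ and $x\ne0$, so that $g(x)=\|x\|^2/4$. Choose $y_0$ at a small distance $\delta$ from $x/2$, and add $c\max\{0,\delta-\|y-y_0\|\}\,x/\|x\|$ to $F(y)$. For small $c>0$ the mapping stays in the class. For small $\delta$ no answer changes, whereas $g(x)$ increases by at least $c\delta(\|x\|/2-\delta)-\delta^2>0$.

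We call $\Theta:R^n\to R^n$ a *halving map* for $x^*$ if

$$\|\Theta(z)-x^*\|\le\tfrac12\|z-x^*\|\quad\text{for all }z\in R^n. \tag{2.2}$$

It need not be continuous. The next proposition is the standard estimate for the extragradient method [5].

**Proposition 2.1** *For $F\in\mathcal Q(\mu,L)$, a halving map can be evaluated with at most $10\kappa$ values of $F$ and $11\kappa$ projections.*

**Proof** For $x\in S$ and $\gamma=1/(2L)$, put $y=\mathrm{Proj}(x-\gamma F(x))$ and $x^+=\mathrm{Proj}(x-\gamma F(y))$. The projection inequality for $x^+$ gives

$$\begin{aligned}\|x^+-x^*\|^2\le{}&\|x-x^*\|^2-\|x-y\|^2-\|y-x^+\|^2-2\gamma\langle F(y),y-x^*\rangle\\&+2\langle x-\gamma F(y)-y,\;x^+-y\rangle.\end{aligned}$$

By the projection inequality for $y$, the last term is at most
$$2\gamma\langle F(x)-F(y),x^+-y\rangle\le\tfrac14\|x-y\|^2+\|x^+-y\|^2.$$
Using (2.1) and $\kappa\ge1$, we obtain

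$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-y\|^2-\tfrac1\kappa\|y-x^*\|^2\le\Big(1-\frac3{7\kappa}\Big)\|x-x^*\|^2.$$

Since $e^{-12/7}<1/4$, it suffices to perform $\lceil4\kappa\rceil$ such steps from $\mathrm{Proj}(z)$. □

## 3 Equivalent convex optimization problem

Let $\Theta$ be a halving map for the solution $x^*$, and fix $\varepsilon\in(0,1)$ and $\omega\in[0,1)$. Fix once and for all a $C^\infty$ function $\chi:R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\beta\ge1$ bound $|\chi'|$ and $|\chi''|$, and put

$$\eta=\frac{\varepsilon}{8\beta},\qquad k=\Big\lceil\log_2\frac{192\,n^{7/2}}{\eta}\Big\rceil=O\Big(\log\frac{2n}\varepsilon\Big).$$

Our first task is to find, at each scale $r>0$, an approximation of $x^*$ that does not depend on the point from which it is computed. Set

$$h=\frac{\eta r}{\sqrt n},\qquad\delta=\frac h{12n^3}.$$

For $s=0,\dots,n$, the *walls* of grid $s$ are the numbers $h\big(\omega+\frac s{n+1}+i\big)$ with $i$ an integer. Used in every coordinate, they divide $R^n$ into half-open cubes of side $h$. Let $Q_s(z)$ be the center of the cube containing $z$, and put $C_s=Q_s\circ\Theta^k$. We say that grid $s$ is *$a$-clear at $z$* if every coordinate of $z$ is at distance greater than $a$ from all its walls.

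**Proposition 3.1** *The mapping $C_n\circ\cdots\circ C_0$ is constant on the ball $\|z-x^*\|\le16r$, and its value $c(r)$ satisfies $\|c(r)-x^*\|\le\eta r$.*

*Given $\Theta^k(z)$ for any $z$ in this ball, one can compute $c(r)$ with at most $nk$ further applications of $\Theta$. None is needed if grid $n$ is $3\delta$-clear at $x^*$. For uniformly distributed $\omega$, this happens with probability at least $1-1/(2n^2)$.*

**Proof** For $z$ in the ball, (2.2) gives $\|\Theta^k(z)-x^*\|\le16r\,2^{-k}\le\delta$. Hence

$$\|C_s(z)-x^*\|\le\delta+\tfrac12\sqrt n\,h\le\eta r,$$

and each $C_s$ maps the ball into itself.

Any two walls of the $n+1$ grids are at least $h/(n+1)>2\delta$ apart. Each coordinate of $x^*$ is therefore within $\delta$ of a wall of at most one grid. As there are only $n$ coordinates, some grid $s$ is $\delta$-clear at $x^*$. For this $s$, the points $\Theta^k(z)$ and $x^*$ lie in the same cube, so $C_s$ has the constant value $Q_s(x^*)$ on the ball. The whole composition is then constant.

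Now let $y=\Theta^k(z)$ be given. If grid $n$ is $2\delta$-clear at $y$, then it is $\delta$-clear at $x^*$, and $c(r)=Q_n(x^*)=Q_n(y)$. Otherwise we apply $C_1,\dots,C_n$ in turn to $Q_0(y)$. The first case occurs whenever grid $n$ is $3\delta$-clear at $x^*$. This fails with probability at most $6n\delta/h=1/(2n^2)$. □

For each integer $j$, put $r_j=4^{-j}$ and $c_j=c(r_j)$, and let

$$q_j(x)=\tfrac12\|x-c_j\|^2,\qquad\chi_j(x)=\chi\big(\|x-c_j\|/r_j\big).$$

We define $f(x^*)=0$ and

$$f(x)=\sum_{j=-\infty}^{\infty}\big(\chi_{j-1}(x)-\chi_j(x)\big)\,q_j(x)\qquad(x\ne x^*), \tag{3.1}$$

and consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in R^n. \tag{3.2}$$

The sum (3.1) has at most two nonzero terms. Indeed, since $\eta\le1/8$, we have $\chi_j(x)=1$ if $\|x-x^*\|\le\frac78r_j$, and $\chi_j(x)=0$ if $\|x-x^*\|\ge\frac{17}8r_j$. The open annuli

$$U_j=\{x\mid 0.6\,r_j<\|x-x^*\|<3.4\,r_j\}$$

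cover $R^n\setminus\{x^*\}$. On $U_j$ we have $\chi_i=1$ for $i<j$ and $\chi_i=0$ for $i>j$. Therefore

$$f=q_j+\chi_j\ell_j\ \text{ on }U_j,\qquad \ell_j(x)=q_{j+1}(x)-q_j(x)=\Big\langle c_j-c_{j+1},\,x-\frac{c_j+c_{j+1}}2\Big\rangle. \tag{3.3}$$

**Theorem 3.1** *Let $\Theta$ be a halving map for $x^*$. For every $\omega$, the function $f$ is continuously differentiable on $R^n$ and infinitely differentiable away from $x^*$. It satisfies $\nabla f(x^*)=0$ and*

$$\|\nabla f(x)-\nabla f(x')-(x-x')\|\le\varepsilon\|x-x'\|\quad\text{for all }x,x'\in R^n. \tag{3.4}$$

*Hence $f$ is strongly convex with modulus $1-\varepsilon$, its gradient is $(1+\varepsilon)$-Lipschitz, and*

$$\frac{1-\varepsilon}2\|x-x^*\|^2\le f(x)\le\frac{1+\varepsilon}2\|x-x^*\|^2. \tag{3.5}$$

*In particular, $x^*$ is the only stationary point and the only solution of (3.2).*

**Proof** The function $\ell_j$ is affine, with $\|\nabla\ell_j\|=\|c_j-c_{j+1}\|\le\frac54\eta r_j$. On the support of $\chi_j$ we have $\|x-c_j\|\le2r_j$, and so $|\ell_j(x)|\le3\eta r_j^2$.

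The derivatives of $\chi_j$ vanish where $\|x-c_j\|\le r_j$. Elsewhere the eigenvalues of its Hessian are $\chi''/r_j^2$ and $\chi'/(r_j\|x-c_j\|)$. Thus $\|\nabla\chi_j\|\le\beta/r_j$ and $\|\nabla^2\chi_j\|\le\beta/r_j^2$.

By (3.3), $f$ is infinitely differentiable on $U_j$, where

$$\nabla f(x)=x-c_j+\chi_j(x)(c_j-c_{j+1})+\ell_j(x)\nabla\chi_j(x) \tag{3.6}$$

and

$$\|\nabla^2f-I\|\le|\ell_j|\,\|\nabla^2\chi_j\|+2\|\nabla\chi_j\|\,\|\nabla\ell_j\|\le\tfrac{11}2\beta\eta\le\varepsilon.$$

On $U_j$ we also have $f=O(r_j^2)$, $\nabla f=O(r_j)$ and $r_j<2\|x-x^*\|$, with constants independent of $j$. It follows that $f$ is differentiable at $x^*$ with zero gradient, and that $\nabla f$ is continuous there.

Integrating the bound on the Hessian along the segment from $x'$ to $x$, split at $x^*$ if necessary, gives (3.4). The remaining assertions follow from (3.4) together with $f(x^*)=0$ and $\nabla f(x^*)=0$. □

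The definition of $f$ refers to $x^*$ and to infinitely many scales. The next theorem shows that its evaluation needs neither.

**Theorem 3.2** *For every $\omega$ and every $x\in R^n$, the values $f(x)$ and $\nabla f(x)$ can be computed exactly with at most $(2n+1)k$ applications of $\Theta$. For each fixed $x$ and uniformly distributed $\omega$, $k$ applications suffice with probability at least $1-n^{-2}$.*

*For the class $\mathcal Q(\mu,L)$, these bounds amount to $O(\kappa n\log(2n/\varepsilon))$ and $O(\kappa\log(2n/\varepsilon))$ values of $F$ and projections, respectively. The implied constants are absolute.*

**Proof** Compute $y=\Theta^k(x)$ and $\hat d=\|x-y\|$. Since $k\ge3$,

$$\tfrac78\|x-x^*\|\le\hat d\le\tfrac98\|x-x^*\|.$$

If $\hat d=0$, then $x=x^*$, and we return zero for the value and the gradient.

Otherwise choose the integer $j$ with $0.7r_j\le\hat d<2.8r_j$. It does not depend on $\omega$. The displayed inequalities give $x\in U_j$, and in particular $\|x-x^*\|\le16r_{j+1}\le16r_j$. Proposition 3.1 therefore yields $c_j$ and $c_{j+1}$ from $y$ with at most $2nk$ further applications of $\Theta$. With probability at least $1-n^{-2}$, none is needed. Formulas (3.3) and (3.6) complete the computation. The last assertion follows from Proposition 2.1. □

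Conversely, when $\varepsilon\le1/2$, (3.4) shows that $x\mapsto x-\nabla f(x)$ is a halving map. So a class of problems has formulations as in Theorem 3.1, with value and gradient of bounded cost, if and only if it has halving maps of bounded cost.

The function $f_G$ requires no knowledge of $\mu$ or $L$. We can dispense with these constants too, although we then claim no polynomial bound on the cost.

**Theorem 3.3** *There is a rule, depending only on $n$ and $\varepsilon$, with the following properties.*

(a) *If $F$ is continuous and monotone on $S$ and (1.1) has exactly one solution $x^*$, the rule computes the value and gradient of a function satisfying all the conclusions of Theorem 3.1.*

(b) *If, in addition, $F$ is Lipschitz on bounded subsets of $S$ and strongly monotone on a neighborhood of $x^*$ in $S$, then the number of questions is bounded as $x$ ranges over any bounded set.*

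*Both parts apply if (1.1) is solvable and $F$ is continuously differentiable with positive definite Jacobian on $S$.*

**Proof** By Theorems 3.1 and 3.2 with $\omega=0$, part (a) requires only a halving map that is evaluated in finitely many steps.

Let $N_S$ be the normal cone mapping of $S$, and put $T=F+N_S$ and

$$\Psi(z)=F(\mathrm{Proj}(z))+z-\mathrm{Proj}(z)\in T(\mathrm{Proj}(z)).$$

Since $T$ is monotone and $0\in T(x^*)$, each set

$$D(z)=\{\xi\mid\langle\Psi(z),\xi-\mathrm{Proj}(z)\rangle\le0\}$$

contains $x^*$.

To define $\Theta(u)$, put $x=\mathrm{Proj}(u)$ and $r=\|x-\mathrm{Proj}(x-F(x))\|$. If $r=0$, then $x=x^*$ and we return $x$. Otherwise, for $\nu=1,2,\dots$, form the finite set

$$Z_\nu=\{x-F(x)+rv\mid v\in\nu^{-1}\mathbb Z^n,\ \|v\|\le\nu\}$$

and the polyhedron $D_\nu=\bigcap_{z\in Z_\nu}D(z)$. Stop as soon as $\operatorname{diam}D_\nu\le\frac12\operatorname{dist}(x,D_\nu)$, and return the point of $D_\nu$ nearest to $x$. Since $x^*\in D_\nu$ and $\|x-x^*\|\le\|u-x^*\|$, the output satisfies (2.2).

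To prove termination we use two facts from [14, Chapter 12]. First, $T$ is maximal monotone, and hence so is $T^{-1}$. Second, a maximal monotone mapping has a closed graph, and if its value at a point is nonempty and bounded, then its values near that point are nonempty and uniformly bounded.

Since $T^{-1}(0)=\{x^*\}$, for small $t>0$ and each signed coordinate vector $v$ there is $y_v\in T^{-1}(tv)$. Moreover,

$$\alpha(t):=\max_v\|y_v-x^*\|\to0\quad\text{as }t\to0.$$

The point $z_v=y_v+tv-F(y_v)$ satisfies $\mathrm{Proj}(z_v)=y_v$ and $\Psi(z_v)=tv$. Suppose that $Z_\nu$ contains, for each $v$, a point $z_v'$ with

$$\|z_v'-z_v\|\le t,\qquad\|\Psi(z_v')-tv\|\le\frac t{2\sqrt n}. \tag{3.7}$$

Given $\xi\in D_\nu$, choose $v$ with $\langle v,\xi-x^*\rangle\ge\|\xi-x^*\|/\sqrt n$. Then

$$\frac{t\|\xi-x^*\|}{2\sqrt n}\le\langle\Psi(z_v'),\xi-x^*\rangle\le\langle\Psi(z_v'),\mathrm{Proj}(z_v')-x^*\rangle\le\frac{3t}2\big(\alpha(t)+t\big).$$

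Put $d=\|x-x^*\|$, and fix $t$ so small that

$$3\sqrt n\,\big(\alpha(t)+t\big)\le d/5. \tag{3.8}$$

Then $D_\nu$ lies within $d/5$ of $x^*$, and the stopping test is passed. By the continuity of $\Psi$, (3.7) can be met for all large $\nu$. This proves (a).

For (b), let $u$ range over a bounded set. The constants below may depend on this set and on $F$, $S$ and $n$. Let $\mu$ be the local modulus of strong monotonicity.

Lipschitz continuity gives $r\le Cd$. The point $y=\mathrm{Proj}(x-F(x))$ satisfies $F(y)-F(x)+x-y\in T(y)$. For $x$ near $x^*$, this implies $\mu\|y-x^*\|\le Cr$, and hence $d\le C'r$. Away from $x^*$ the same bound follows from compactness, because $r$ is continuous and positive there.

We also have $\alpha(t)\le t/\mu$ for small $t$. So (3.8) holds with $t=\theta d$ for a small constant $\theta>0$. Then $\|z_v-(x-F(x))\|\le C''d$. Since $\Psi$ is Lipschitz on bounded sets, (3.7) holds for every $z_v'$ within a fixed small multiple of $d$ from $z_v$. As $r$ and $d$ are comparable, the procedure stops at a bounded index $\nu$.

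Finally, the evaluation of $f$ at a point of $U_j$ applies $\Theta$ only within distance $16r_j$ of $x^*$. These arguments form a bounded set when the point ranges over a bounded set. This proves (b).

A continuous positive definite Jacobian makes $F$ strictly monotone on $S$, and Lipschitz and strongly monotone on its compact convex subsets. The last assertion follows. □

## 4 Descent methods

Any method for smooth strongly convex minimization applies to (3.2), from any starting point and without derivatives of $F$. The simplest one has the same order of cost as the extragradient method, once the required reduction of the error is a factor of $n$ or more.

**Proposition 4.1** *Let $F\in\mathcal Q(\mu,L)$ and $\varepsilon=1/(8n)$, and let $x^{i+1}=x^i-\nabla f(x^i)$ with $x^0$ fixed. For every $\omega$,*

$$f(x^{i+1})\le f(x^i)-\frac{1-\varepsilon}2\|\nabla f(x^i)\|^2,\qquad\|x^{i+1}-x^*\|\le\frac{\|x^i-x^*\|}{8n}.$$

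*For uniformly distributed $\omega$ and $\vartheta\in(0,1)$, the expected number of values of $F$ and projections used until $\|x^i-x^*\|\le\vartheta\|x^0-x^*\|$ is $O(\kappa\log(2n/\vartheta))$.*

**Proof** Both inequalities follow from (3.4). At most $1+\log(1/\vartheta)/\log(8n)$ gradients are needed. Each costs $k=O(\log2n)$ applications of $\Theta$, apart from the further applications in Proposition 3.1.

Each annulus $U_j$ contains at most one iterate, so each $c_j$ is requested at most twice. The indices requested lie in an interval of length $O(1+\log(1/\vartheta))$ that does not depend on $\omega$. For each of them, the expected number of further applications is at most $2nk/(2n^2)=O(1)$. Proposition 2.1 completes the proof. □

## 5 A lower bound

We now show that the order $\kappa\log n$ cannot be improved. The argument has two parts. First, on a randomly rotated problem, a rule that asks few questions cannot ask nearly the same question close to the solution from two nearby points. Second, this lets us change the value of $f$ at the midpoint of a segment without changing it at the ends, which eventually contradicts convexity.

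We begin with a version, for random orthogonal matrices, of the Krylov subspace argument of Nemirovsky [8]. Related bounds for randomized methods appear in [16].

**Proposition 5.1** *Let $A$ be uniformly distributed on the orthogonal group of $R^n$, let $b\in R^n$ be fixed, and let $m>N\ge1$. Let $a_1,\dots,a_N$ be vectors such that $a_i$ is a Borel function of $Aa_1,\dots,Aa_{i-1}$. If $\Pi$ is the orthogonal projection onto their span, then*

$$\mathbb E\|\Pi A^mb\|\le\frac{5m^2\|b\|}{\sqrt n}. \tag{5.1}$$

*Moreover, $\mathbb E|\langle b,A^jb\rangle|\le5j^2\|b\|^2/\sqrt n$ for every integer $j\ne0$.*

**Proof** We may assume that $\|b\|=1$. We may also assume that $n\ge4m$, since (5.1) is otherwise trivial.

Apply the Gram–Schmidt process to $a_1,\dots,a_N,b,Ab,\dots,A^{m-1}b$. Whenever a dependence occurs, insert a new orthogonal unit vector by a fixed prescription. This gives orthonormal vectors $v_1,\dots,v_{N+m}$ such that $v_i$ is determined by $Av_1,\dots,Av_{i-1}$. We may replace $\Pi$ by the projection onto the span of $v_1,\dots,v_N$.

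Given $Av_1,\dots,Av_{i-1}$, the vector $Av_i$ is uniform on the unit sphere of their orthogonal complement. That complement has dimension at least $n/2$. Hence

$$\mathbb E\langle v_l,Av_i\rangle^2\le2/n\quad\text{for }l\le i. \tag{5.2}$$

Put $A_0=A\Pi$. We have

$$A^m-A_0^m=\sum_{j=0}^{m-1}A_0^{m-1-j}A(I-\Pi)A^j.$$

Each vector $A(I-\Pi)A^jb$ has norm at most one and lies in the span of $Av_{N+1},\dots,Av_{N+m}$. Also $\Pi A_0^i=\Pi A_0^i\Pi$ for $i\ge0$. By (5.2),

$$\mathbb E\|\Pi(A^m-A_0^m)b\|\le m\,\mathbb E\Big(\sum_{l\le N<i}\langle v_l,Av_i\rangle^2\Big)^{1/2}\le\frac{\sqrt2\,m^2}{\sqrt n}.$$

Next let $W=(\langle v_l,Av_i\rangle)_{l,i\le N}$, and let $E$ be its part with $l\le i$. Then $\|W\|\le1$, $\|A_0^m\|\le\|W^N\|$ and $(W-E)^N=0$. Consequently

$$\|A_0^m\|\le\min\{1,(1+\|E\|)^N-1\}\le2N\|E\|.$$

By (5.2), the expectation of the right-hand side is at most $2\sqrt2N^2/\sqrt n$. Adding the two estimates proves (5.1).

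For $j\ge2$ the last assertion is the case $N=1$, $a_1=b$. For $j=1$ it follows from the uniform distribution of $Ab$. For negative $j$, use $\langle b,A^{-j}b\rangle=\langle b,A^jb\rangle$. □

**Theorem 5.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $S=R^n$, $\kappa=L/\mu\ge16$, $\Gamma\ge1$ and $n\ge(\kappa\Gamma)^{C_0}$. Consider a randomized rule for the class of $C^\infty$ mappings that are $L$-Lipschitz and strongly monotone with modulus $\mu$. Suppose that, for every $F$ and $\omega$, the function $f+\Gamma\|\cdot\|^2$ is convex and*

$$\Gamma^{-1}\|x-x^*\|^2\le f(x)\le\Gamma\|x-x^*\|^2\quad\text{for all }x. \tag{5.3}$$

*Let $N\ge1$ be an integer such that, for every $F$ and $x$, the rule uses at most $N$ values of $F$ with probability at least $1-1/n$. Then*

$$N\ge c_0\,\kappa\log n.$$

The convexity hypothesis holds for every convex $f$, and also for every $f$ with a $2\Gamma$-Lipschitz gradient. The rule is not required to return gradients. Deterministic rules are a special case.

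**Proof** After scaling $F$, we may assume that $L=2$ and $\mu=2/\kappa$. The letter $C$ denotes absolute constants. Put

$$\rho=1-\frac8\kappa,\quad m=N+1,\quad\lambda=\rho^m,\quad M=\frac{\kappa\Gamma}\lambda,\quad\tau=4\kappa\Gamma,$$

$$K=\lceil(32M^2)^2\rceil,\quad w=K^{-1/2},\quad\Delta=\tau/K.$$

Since $1/\lambda\ge8m/\kappa$, we have $m\le M$. The definitions also give

$$\Delta\le\frac{w\lambda}{8\kappa}. \tag{5.4}$$

We shall show that $n\le CM^{38}$.

*Step 1. A family of mappings.* Given an orthogonal matrix $A$ and vectors $x,b$, put

$$B=I-\rho A,\qquad F_0(y)=b+B(y-x),\qquad p=x-B^{-1}b.$$

Then $\|B\|\le2$, $\|B^{-1}\|\le\kappa/8$ and $F_0(p)=0$.

Fix a unit vector $e$. Fix also a $C^\infty$ function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\tau]$, vanishes on $[3\kappa\tau,\infty)$, and satisfies $|\psi'|\le1/(\kappa\tau)$. For a $C^\infty$ function $\zeta:R^n\to[0,\tau]$ with $\|\nabla\zeta\|\le2/\kappa$, define

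$$F_\zeta(y)=F_0(y)-\zeta(y)\,\psi(\|F_0(y)\|)\,e.$$

The mapping $y\mapsto F_\zeta(y)-y$ has Lipschitz constant at most $\rho+4/\kappa=1-4/\kappa$. Hence $F_\zeta$ belongs to the class.

When $\zeta$ is a constant $t$, we write $F_t$. Its zero is $p+tB^{-1}e$. Let $\Phi_t(x,b)$ be the output of the rule for $F_t$ at the point $x$; it also depends on $A$ and $\omega$. By (5.3),

$$\frac{\|b-te\|^2}{4\Gamma}\le\Phi_t(x,b)\le\frac{\Gamma\kappa^2}{64}\|b-te\|^2. \tag{5.5}$$

Call a point $a$ *near* if $\|F_0(a)\|<3\kappa\tau$. Near points satisfy $\|a-p\|\le4M^3$. At all other points the mappings $F_\zeta$ agree.

*Step 2. Three runs.* Fix $t\in[0,\tau-\Delta]$ and $\sigma^2\in[1,2-w^2]$. Take independent random variables $\omega,A,x,b,g$ such that:

- $A$ is uniform on the orthogonal group;
- $x$ is uniform on the ball of radius $\Lambda$ about the origin;
- $b$ and $g$ are centered Gaussian vectors with covariances $\sigma^2I/n$ and $I/n$.

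Put

$$x_\pm=x\pm wB^{-1}g,\qquad b_\pm=b\pm wg.$$

The pairs $(x,b)$ and $(x_\pm,b_\pm)$ define the same mapping $F_0$. We run the rule for $F_{t+\Delta}$ at $x$ (the *central run*), and for $F_t$ at $x_+$ and at $x_-$ (the *outer runs*).

We shall let $\Lambda\to\infty$ with all other parameters fixed. Given the other variables, $x_\pm$ is uniform on a translated ball, and the total variation distance between its law and that of $x$ tends to zero. In the probability of any event expressed through $(x_\pm,b,g,A,\omega)$, we may therefore replace $x_\pm$ by $x$ with an error $o(1)$. By (5.5) and dominated convergence, the same applies to $\mathbb E\,\Phi_t(x_\pm,b_\pm)$.

Write

$$g=\pm\theta b_\pm+g_\pm,\qquad\theta=\frac w{\sigma^2+w^2}\le w.$$

Then $g_\pm$ is a centered Gaussian vector, independent of $b_\pm$, with covariance at most $I/n$. Let $\mathcal E$ be the event that the following four conditions hold.

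(i) Each of the three runs asks for at most $N$ values of $F$.

(ii) We have $\|g\|\le2$ and $\|b_\pm\|^2\ge(\sigma^2+w^2)/2$.

(iii) Every near point $a$ among the first $N$ queried in the central run satisfies
$$|\langle a-p,A^mg\rangle|\le w\lambda/16.$$

(iv) For each sign, every near point $a'$ among the first $N$ queried in the run at $x_\pm$ satisfies
$$|\langle a'-p,A^mg_\pm\rangle|\le\frac{w\lambda}{16},\qquad\big|\langle a'-p,A^mb_\pm\rangle-\lambda\|b_\pm\|^2\big|\le\frac\lambda{16}.$$

We claim that

$$\Pr(\mathcal E^c)\le\frac{CM^7}{\sqrt n}+o(1). \tag{5.6}$$

Conditions (i) and (ii) fail with probability at most $C/n$, by the hypothesis and Chebyshev's inequality.

The vector $g$ is independent of $(x,b,A,\omega)$, and these variables determine $p$ and the central run. For each near query, the conditional expectation of the absolute value in (iii) is thus at most $4M^3/\sqrt n$. Since $N\le M$ and $1/(w\lambda)\le CM^3$, Markov's inequality bounds the failure probability of (iii) by $CM^7/\sqrt n$.

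Condition (iv) is determined by $(x_\pm,b_\pm,g_\pm,A,\omega)$. After the replacement described above, we may treat these five variables as independent. The first inequality in (iv) is then handled exactly as (iii) was.

For the second inequality, condition on $x_\pm$, $b_\pm$ and $\omega$. The answer $F_t(a')$ is a Borel function of $a'$ and $A(a'-x_\pm)$. So Proposition 5.1 applies to the first $N$ vectors $a'-x_\pm$, padded with zeros if the run is shorter. Using

$$a'-p=(a'-x_\pm)+\sum_{i\ge0}\rho^iA^ib_\pm,$$

we can bound the left-hand side of the second inequality, for all near $a'$ at once, by

$$(4M^3+\kappa\|b_\pm\|)\,\|\Pi A^mb_\pm\|+\sum_{i\ge0,\ i\ne m}\rho^i\,|\langle b_\pm,A^{m-i}b_\pm\rangle|.$$

By Proposition 5.1, its expectation is at most

$$\frac{C(M^3m^2+\kappa m^2+\kappa^3)}{\sqrt n}\le\frac{CM^5}{\sqrt n}.$$

Markov's inequality and $1/\lambda\le M$ complete the proof of (5.6).

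*Step 3. One mapping explains all three runs.* Suppose that $\mathcal E$ occurs. Let $a$ be a near query of the central run, and let $a'$ be a near query of the run at $x_\pm$. By (ii)–(iv),

$$\pm\langle a'-a,A^mg\rangle\ge\theta\lambda\|b_\pm\|^2-\frac{\theta\lambda}{16}-\frac{2w\lambda}{16}\ge\frac{w\lambda}4.$$

Since $\|g\|\le2$, we obtain $\|a'-a\|\ge s$, where $s=w\lambda/8$.

There is therefore a $C^\infty$ function $\zeta$ with values in $[t,t+\Delta]$ that equals $t+\Delta$ at the near queries of the central run, equals $t$ at those of the outer runs, and satisfies $\|\nabla\zeta\|\le2\Delta/s$. To construct it, interpolate linearly in the distance to the first set, between the distances $s/4$ and $3s/4$, and mollify at a radius smaller than $s/4$. If the first set is empty, take $\zeta=t$.

By (5.4), $\|\nabla\zeta\|\le2/\kappa$, so $F_\zeta$ belongs to the class. It gives the same answers as $F_{t+\Delta}$ throughout the central run, and the same answers as $F_t$ throughout the outer runs. Hence the three outputs are values of the single function $f$ determined by $(F_\zeta,\omega)$.

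The point $x$ is the midpoint of $x_+$ and $x_-$. The convexity of $f+\Gamma\|\cdot\|^2$ thus gives, on $\mathcal E$,

$$\Phi_{t+\Delta}(x,b)\le\tfrac12\Phi_t(x_+,b_+)+\tfrac12\Phi_t(x_-,b_-)+\Gamma w^2\|B^{-1}g\|^2. \tag{5.7}$$

*Step 4. Summation.* Put $\varphi(t,\sigma^2)=\mathbb E\,\Phi_t(x,b)$. The right-hand side of (5.7) is nonnegative everywhere. On $\mathcal E^c$ we use (5.5), (5.6) and the Cauchy–Schwarz inequality. Taking expectations yields

$$\varphi(t+\Delta,\sigma^2)\le\varphi(t,\sigma^2+w^2)+\Gamma\kappa^2\big(w^2+C\tau^2M^{7/2}n^{-1/4}\big)+o(1).$$

Apply this with $t=i\Delta$ and $\sigma^2=2-(i+1)/K$ for $i=0,\dots,K-1$, and add. Since $Kw^2=1$ and $K\tau^2\le CM^6$, we get

$$\varphi(\tau,1)\le\varphi(0,2)+\Gamma\kappa^2\big(1+CM^{19/2}n^{-1/4}\big)+o(1).$$

By (5.5), $\varphi(\tau,1)\ge\tau^2/(4\Gamma)=4\Gamma\kappa^2$ and $\varphi(0,2)\le\Gamma\kappa^2$. Letting $\Lambda\to\infty$, we conclude that $n\le CM^{38}$.

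Finally, $\kappa\ge16$ gives $\log(1/\rho)\le16/\kappa$, so that

$$n\le C(\kappa\Gamma)^{38}\exp(608\,m/\kappa).$$

If $C_0$ is large enough, then $C(\kappa\Gamma)^{38}\le\sqrt n$. Hence $2N\ge m\ge\kappa\log n/1216$. □

By (3.5), the function of Section 3 with $\varepsilon\le1/2$ satisfies the hypotheses with $\Gamma=4$. For $\kappa\ge16$, $n\ge(4\kappa)^{C_0}$ and $1/n\le\varepsilon\le1/2$, Theorems 3.2 and 5.1 therefore determine the optimal cost at confidence $1-1/n$. It is $\kappa\log n$, up to an absolute constant factor.

## 6 Concluding remarks

For systems of equations no projection is needed, and (3.1) is a convex substitute for the least squares function $\frac12\|F(x)\|^2$. Theorem 5.1 concerns this case. It shows that the factor $\log n$ is caused by the nonlinearity of $F$ and not by the constraints. For complementarity problems the projection is the positive part, so the rule of Theorem 3.2 involves no subproblem at all.

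Theorems 3.1 and 3.2 use nothing about (1.1) except a halving map. They apply, for example, to quasi-variational inequalities for which the step $x\mapsto\mathrm{Proj}_{S(x)}(x-\gamma F(x))$ is a contraction of $R^n$ with a known ratio. No differentiability of the moving set $S(x)$ is required. In contrast, the regularized gap and D-gap functions of such problems [17] need not be differentiable. The general class of gap functions in [18] likewise relies on the smoothness of the data.

Our results have three limitations. First, the equivalence in [3] holds for arbitrary $F$, whereas ours requires a unique solution and a halving map. Some such restriction is unavoidable for a strongly convex formulation. Second, the construction is assembled from steps of an iterative method, and we do not claim that it solves (1.1) faster than that method does. Third, for deterministic rules the worst-case cost is only located between the orders $\kappa\log n$ and $\kappa n\log n$, in the range of Theorem 5.1. We have not closed this gap.

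## References

[1] T.M. Chan, "Approximate nearest neighbor queries revisited", *Discrete and Computational Geometry* 20 (1998) 359–373.

[2] P. Dixon, A. Pavan, J. Vander Woude and N.V. Vinodchandran, "List and certificate complexities in replicable learning", *Advances in Neural Information Processing Systems* 36 (2023).

[3] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems", *Mathematical Programming* 53 (1992) 99–110.

[4] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, "Reproducibility in learning", *Proceedings of the 54th ACM Symposium on Theory of Computing* (2022) 818–831.

[5] G.M. Korpelevich, "The extragradient method for finding saddle points and other problems", *Ekonomika i Matematicheskie Metody* 12 (1976) 747–756.

[6] G. Li and K.F. Ng, "Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems", *SIAM Journal on Optimization* 20 (2009) 667–690.

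[7] M.H. Li, K.W. Meng and X.Q. Yang, "Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems", *Journal of Global Optimization* (2025), doi:10.1007/s10898-025-01558-6.

[8] A.S. Nemirovsky, "Information-based complexity of linear operator equations", *Journal of Complexity* 8 (1992) 153–175.

[9] Yu. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities", *Discrete and Continuous Dynamical Systems* 31 (2011) 1383–1396.

[10] S. Nguyen and C. Dupuis, "An efficient method for computing traffic equilibria in networks with asymmetric transportation costs", *Transportation Science* 18 (1984) 185–202.

[11] M. Pappalardo, G. Mastroeni and M. Passacantando, "Merit functions: a bridge between optimization and equilibria", *Annals of Operations Research* 240 (2016) 271–299.

[12] J.-M. Peng, "Equivalence of variational inequality problems to unconstrained minimization", *Mathematical Programming* 78 (1997) 347–355.

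[13] J.G. Propp and D.B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics", *Random Structures and Algorithms* 9 (1996) 223–252.

[14] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).

[15] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$", *Journal of Computer and System Sciences* 58 (1999) 376–403.

[16] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law", *Proceedings of the 50th ACM Symposium on Theory of Computing* (2018) 1249–1259.

[17] K. Taji, "On gap functions for quasi-variational inequalities", *Abstract and Applied Analysis* (2008), Article ID 531361.

[18] J.H. Wu, M. Florian and P. Marcotte, "A general descent framework for the monotone variational inequality problem", *Mathematical Programming* 61 (1993) 281–300.

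[19] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets", *Transactions of the American Mathematical Society* 36 (1934) 63–89.

[20] N. Yamashita and M. Fukushima, "Equivalent unconstrained minimization and global error bounds for variational inequality problems", *SIAM Journal on Control and Optimization* 35 (1997) 273–284.

[21] N. Yamashita, K. Taji and M. Fukushima, "Unconstrained optimization reformulations of variational inequality problems", *Journal of Optimization Theory and Applications* 92 (1997) 439–456.

[22] L. Zhao, D. Zhu and S. Zhang, "New classes of non-monotone variational inequality problems solvable via proximal gradient on smooth gap functions", arXiv:2510.12105 (2025).
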